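# The phase transition for subject clustering with arbitrary feature distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subject clustering aims to divide $n$ subjects into classes using $p\gg n$ features, few of which are useful. For Gaussian features in a Rare/Weak model, Chen, Jin and Ke showed that PCA and Influential Feature PCA (IF-PCA) succeed on one side of a three-segment curve. We determine the corresponding boundary when the feature distributions are arbitrary, with no condition on their moments, smoothness, symmetry or support.

The boundary is given by one explicit index. When the index is polynomially large, a polynomial-time method clusters consistently. When it is polynomially small, a class of estimators containing all low-degree polynomials has vanishing correlation with the truth. For Gaussian features we recover the known curve and, in the sparse case, locate the transition up to a constant factor. For compactly supported noise we find new phase diagrams, even when the Fisher information is finite.

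## 1 Introduction

We study high-dimensional clustering with two classes. Each of $n$ subjects has an unknown label $Y_i\in\{\pm1\}$ and is measured on $p$ features. About $s$ of the features are related to the labels, where $n=p^\theta$, $s=p^{1-\beta}$ and $0<\theta,\beta<1$.

Chen, Jin and Ke [3] considered the case where the noise is standard Gaussian and a useful feature has class means $\pm\tau$. They analyzed PCA and a version of IF-PCA [10], which selects features before running PCA. Their main theoretical results are the following.

- If $\beta<1/2$, PCA clusters consistently when $ns^2\tau^4/p\to\infty$ (their Theorem 4.2).
- If $\beta>1/2$, IF-PCA clusters consistently and finds all useful features when $n\tau^4/\log^2p\to\infty$ and $s\tau^2/\log p\to\infty$ (their Theorem 4.3).

The measurements that motivate this theory are often counts or bounded quantities. This raises two questions.

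- What is the phase transition for other distributions, and is the Gaussian curve universal?
- Which logarithmic factors in the conditions above are needed?

To answer them, we let the distribution of a useless feature and the two class-conditional distributions of a useful feature be arbitrary. Section 2 attaches two numbers to this triple. The first, $\delta$, measures how well a useful feature separates the classes. The second, $\Gamma$, also accounts for how recognizable a useful feature is without the labels. Our findings are as follows.

- For every triple, the phase transition is at
$$\Lambda:=\min\{s\delta,\ \max(n\delta^2,\Gamma)\}=p^{o(1)}.$$
The lower bound is proved directly for clustering, and holds against sums of arbitrary functions of boundedly or even polynomially many features.
- For Gaussian features with $\beta>1/2$, it suffices that $s\tau^2\to\infty$ and $n\tau^4\ge r\log p$ for any fixed $r>0$. Each condition has a matching lower bound.
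- The Gaussian curve also holds for Poisson counts, but it is not universal. For densities proportional to $(1-x^2)_+^{\nu-1}$, the boundary moves by a power of $p$.

The Gaussian problem has been studied extensively. Jin, Ke and Wang [9] found its statistical limits and conjectured its computational limits. They also showed, for one-sided signals, that IF-PCA needs $n\tau^4/\log p$ to exceed an explicit positive constant. Löffler, Wein and Bandeira [14] gave a semidefinite method and a low-degree lower bound for testing. Low-degree lower bounds for clustering itself, with logarithmic losses, appear in [5, 17]. In Gaussian sparse PCA, enumerating small sets of features is known to trade running time for signal strength [4, 8]. We borrow that idea, so the Gaussian case of our condition $n\tau^4\ge r\log p$ is essentially a clustering version of those results.

Beyond Gaussian noise, the closest results identify classes of distributions that behave like the Gaussian. Brennan and Bresler [2] proved hardness of testing for sparse mixtures, assuming a planted clique conjecture and tail bounds on likelihood ratios. Kunisky [12] showed that Fisher information governs low coordinate degree testing, for dilute signals and regular channels with square-integrable likelihood ratios. Spectral clustering of product distributions is studied in [1], and entrywise transformations that improve PCA in [11, 15]. To our knowledge, no earlier result gives the boundary without conditions on the distributions. The index $\Gamma$ and the two bounds that match at it are the main contributions of this paper.

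## 2 Models and methods

Throughout, $L=\log p$, and $c,C$ are positive constants that may change from line to line. We write $Ph=\int h\,dP$. For a square matrix $M$, $\mathcal H(M)$ is $M$ with its diagonal set to zero.

### 2.1 The model and two indices

Let $\epsilon=p^{-\beta}$ and $s=p\epsilon$. Let $P_0,P_+,P_-$ be any distributions on a measurable space, possibly depending on $p$. The labels $Y_i$ are independent uniform signs. Independently, each feature has a type $\sigma_j$, equal to $0$ with probability $1-\epsilon$ and to each of $\pm1$ with probability $\epsilon/2$. Given these,
$$X_{ij}\sim P_{Y_i\sigma_j}\quad\text{independently},\qquad 1\le i\le n,\ 1\le j\le p. \tag{2.1}$$
Write $x_j$ for column $j$ and $S=\{j:\sigma_j\neq0\}$. The model of [3] is $P_a=N(a\tau,1)$.

Let $\bar P=(P_++P_-)/2$, and let $f_0,f_\pm,\bar f$ be densities with respect to a common measure. Define
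$$g=\frac{f_+-f_-}{f_++f_-},\qquad \ell=\frac{\bar f}{f_0}\in[0,\infty],\qquad \delta=\bar Pg^2,$$
with $0/0=0$. Then $|g|\le1$, $dP_\pm=(1\pm g)\,d\bar P$, $\bar Pg=0$ and $\bar P\ell^{-1}\le1$. Up to a constant factor, $\delta$ is the squared Hellinger distance between $P_+$ and $P_-$.

For a column $z=(z_1,\dots,z_m)$, the posterior probability of being useful is
$$w_m(z)=\frac{\epsilon\prod_i\bar f(z_i)}{(1-\epsilon)\prod_if_0(z_i)+\epsilon\prod_i\bar f(z_i)}.$$
Let $\bar{\mathbb E}$ denote expectation when the $z_i$ are i.i.d. from $\bar P$, and put $g_i=g(z_i)$. The second index is
$$\Gamma_m=ns\,\bar{\mathbb E}[w_m\,g_1^2g_2^2],\qquad \Gamma=\Gamma_n. \tag{2.2}$$
If a column alone says nothing about its usefulness, then $w_n=\epsilon$ and $\Gamma=ns^2\delta^2/p$. If it reveals its usefulness, then $\Gamma=ns\delta^2$.

Our methods use $\epsilon$, $\delta$ and evaluations of the densities, counted at unit cost. They share some notation. Split the features into three parts $I_1,I_2,I_3$ of equal size, up to rounding. Let $N=\lfloor n/2\rfloor$, and for $k\le N$ put
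$$d_{kj}=g(X_{2k-1,j})-g(X_{2k,j}),\qquad \eta_k=(Y_{2k-1}-Y_{2k})/2 .$$
Write $d_j=(d_{kj})_k$. Call pair $k$ *mixed* if $\eta_k\ne0$. Finally, let $B=100(n\delta+L)$.

### 2.2 A common selection procedure

Input: an integer $q$ and a list of at most $(2p)^q$ vectors in $\mathbb R^N$, computed from $I_1$. Zero vectors are discarded.

For each $v$ in the list, scale $v$ to unit length and set to zero the entries larger than $\sqrt{\delta/L}$ in absolute value. Call the result $\tilde v$, and define
$$t_j(v)=\frac{\tilde v'd_j}{\sqrt{\delta L}}\,1\Big\{\sum_k\tilde v_k^2d_{kj}^2\le64\delta\Big\}.$$

- (Validation step.) Choose $\hat v$ to maximize the $q$-th largest value of $|t_j(v)|$ over $j\in I_2$.
- (IF-step.) For $j\in I_3$, set $\hat\sigma_j=\operatorname{sgn}(t_j(\hat v))\,1\{|t_j(\hat v)|>24\}$.
- (Clustering step.) Output $\hat Y_i=\operatorname{sgn}\sum_{j\in I_3}\hat\sigma_jg(X_{ij})$.

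To estimate all of $S$, rotate the roles of the three parts and let $\hat S=\{j:\hat\sigma_j\neq0\}$.

### 2.3 Three clustering methods

**Method A (anchored selection).** Apply Section 2.2 to the list of all sums $\pm d_{j_1}\pm\dots\pm d_{j_q}$ of $q$ distinct features from $I_1$.

**Method B (weighted IF-PCA).** If $n\delta^2>L$, run Method A with a large constant $q$. Otherwise proceed as follows.

- (IF-step.) Give feature $j$ the weight
$$\phi_j=w_n(x_j)\,1\Big\{\sum_ig(X_{ij})^2\le B,\ \Big(\sum_ig(X_{ij})\Big)^2\le BL\Big\}.$$
- (PCA step.) Split $I_1$ into batches $0,1,\dots,\lceil L\rceil$ of equal size. Put $M_t=\sum_{j\in\text{batch }t}\phi_j\mathcal H(d_jd_j')$ and $\mathcal M=M_{\lceil L\rceil}\cdots M_1$.
- (Clustering step, $n\delta>L^2$.) Apply Section 2.2 with $q=1$ to the list $\{\mathcal Md_j:j\in\text{batch }0\}$.
- (Clustering step, $n\delta\le L^2$.) Let $v=\mathcal M\mathbf 1$ and $\hat Y_1=1$. Set $\hat Y_2=-1$ if $v_1^2>\|v\|^2/(2N)$, and $\hat Y_2=1$ otherwise. Obtain each other $\hat Y_i$ by rerunning the method with subjects $2$ and $i$ exchanged.

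Power iteration on fresh batches is a standard device. What matters here is the choice of weights.

**Method C (no selection).** Let $W=(g(X_{ij}))$. Maximize $\langle\mathcal H(WW'),Z\rangle$ over positive semidefinite $Z$ with unit diagonal, and output the signs of a leading eigenvector of the maximizer. This is an adaptation of [6].

## 3 Phase transition for general features

We measure the error of a clustering procedure by
$$\mathrm{Hamm}(\hat Y)=n^{-1}\,\mathbb E\min_{a=\pm1}\#\{i:\hat Y_i\ne aY_i\}.$$
All limits are as $p\to\infty$ with $(\theta,\beta)$ fixed. Proofs are in the supplementary material that follows Section 4.

### 3.1 The computational lower bound

Say that $F$ has *feature degree* at most $D$ if it is a sum of arbitrary measurable functions, each depending on at most $D$ columns of $X$. This is coordinate degree [7, 12], with a whole column counted as one coordinate. The class contains all degree-$D$ polynomials in the entries, even after any column-by-column normalization or screening. Define
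$$\mathrm{Corr}_D=\sup_F\ \frac{\mathbb E[F\,Y_1Y_2]}{(\mathbb EF^2)^{1/2}},$$
where $F$ ranges over nonzero square-integrable functions in this class. If $\mathrm{Corr}_D\to0$, no such $F$ predicts whether two subjects share a class better than a constant does, in asymptotic mean square.

**Theorem 3.1** (*Lower bounds*). Consider Model (2.1) with any $P_0,P_+,P_-$.

(a) If $s\delta=O(1)$, every procedure has $\liminf\mathrm{Hamm}>0$. If $s\delta\to0$, every procedure has $\mathrm{Hamm}\to1/2$, and $\mathrm{Corr}_D\to0$ for every $D$.

(b) Let $c>0$ be fixed and $D=D_p\ge1$. If
$$Dn\delta^2=o(\log p)\qquad\text{and}\qquad D(\Gamma+1/n)\le p^{-c},$$
then $\mathrm{Corr}_D\to0$.

**Remark 1.** Part (b) concerns a restricted class of estimators. Theorem 4.1 of [3] asserts a bound for all polynomial-time procedures, with the proof omitted. We neither use nor claim that statement.

### 3.2 A useful lemma on the index $\Gamma$

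The lower bound adds a few subjects to the sample, and the upper bound works with differences between subjects. The next lemma controls the effect of both changes.

**Lemma 3.1.** For large $p$, uniformly over all triples:

(a) $\Gamma_{m'}\le8\Gamma_m+p^{-1}$ whenever $n-2\le m\le m'\le n+\sqrt{nL}$.

(b) $\Gamma_{n-2}\le4ns\,\bar{\mathbb E}[w_n(g_1-g_2)^2(g_3-g_4)^2]$.

### 3.3 Achievability

**Theorem 3.2** (*Possibility region*). Consider Model (2.1) with any $P_0,P_+,P_-$, and suppose $s\delta\to\infty$.

(a) If $n\delta^2\ge r\log p$ for a fixed $r>0$, then Method A with $q=\lceil C/r\rceil$ has $\mathrm{Hamm}\to0$ and $P(\hat S\ne S)\to0$. Here $C$ is an absolute constant.

(b) If $\Gamma\ge\log^8p$, then Method B has $\mathrm{Hamm}\to0$.

(c) If $P_0g=0$, $P_0g^2=O(\delta)$ and $ns^2\delta^2/p\to\infty$, then Method C has $\mathrm{Hamm}\to0$.

All three methods run in polynomial time. The exponent for Method A is $O(1+1/r)$.

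Part (c) is included so that the region of [3] for $\beta<1/2$ is covered without a logarithmic loss.

**Remark 2.** For Gaussian features, Methods A and C need neither $\tau$ nor $\epsilon$. Their proofs use only the properties (C.1) below. If $\tau\ge\tau_0$ with $\tau_0\le 1$, these hold for $g=(\tau_0/2)\operatorname{sgn}(x)$ and $\delta=\tau_0^2/4$ whenever $s\min(\tau^2,1)\to\infty$. For Method A take $\tau_0=(rL/n)^{1/4}$. Method C is unchanged by rescaling $g$.

### 3.4 Phase transition

Combining Theorems 3.1 and 3.2 gives the main result.

**Theorem 3.3** (*Phase transition for every triple*). Let $\Lambda=\min\{s\delta,\max(n\delta^2,\Gamma)\}$ and fix $c>0$.

- *Region of Possibility.* If $\Lambda\ge p^c$, then Method B runs in polynomial time and has $\mathrm{Hamm}\to0$.
- *Region of Impossibility.* If $\Lambda\le p^{-c}$, then $\mathrm{Corr}_D\to0$ for $D=\lfloor p^{\min(c,\theta)/2}\rfloor$.

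For a family with signal strength $\tau=p^{-\alpha}$, we call $\alpha^*$ the *boundary* if the first case holds for $\alpha<\alpha^*$ and the second for $\alpha>\alpha^*$.

**Corollary 3.1** (*Gaussian and Poisson features*). Let $\tau\le1/2$, and let $P_a=N(a\tau,1)$ or $P_a=\mathrm{Poisson}(\lambda(1+a\tau))$ with $\lambda>0$ fixed. The boundary is the curve of [3],
$$\alpha^*=\min\Big\{\frac{1-\beta}2,\ \max\Big(\frac\theta4,\frac{1+\theta-2\beta}4\Big)\Big\}.$$
When $\beta>1/2$, the following sharper statements hold.

- If $s\tau^2\to\infty$ and $\liminf n\tau^4/\log p>0$, then a polynomial-time method has $\mathrm{Hamm}\to0$ and $P(\hat S\neq S)\to0$.
- If $s\tau^2=O(1)$, no procedure is consistent.
- If $n\tau^4=o(\log p)$, then $\mathrm{Corr}_D\to0$ for every fixed $D$.

In the Gaussian case, $ns^2\tau^4/p\to\infty$ also suffices for consistency in polynomial time.

Compared with Theorem 4.3 of [3], the required $\tau$ drops by more than $\log^{1/4}p$ on the flat segment of the curve, and by $\log^{1/2}p$ on the last segment.

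**Corollary 3.2** (*Compactly supported noise*). Fix $\nu>2$. Let $P_0$ have density proportional to $(1-x^2)_+^{\nu-1}$, and let $P_\pm$ be its shifts by $\pm\tau$. The boundary is
$$\alpha_\nu^*=\min\Big\{\frac{1-\beta}2,\ \frac{1+\theta-\beta}4,\ \max\Big(\frac\theta4,\frac{1+\theta-2\beta}4,\frac{1+2\theta-\beta}{\nu+4},\frac{1+\theta-\beta}{\nu+2}\Big)\Big\}.$$

All these densities have finite Fisher information. Nevertheless, $\alpha^*_\nu>\alpha^*$ on the flat segment $1/2<\beta<1-\theta/2$ whenever $\nu<4+4(1-\beta)/\theta$. For example, at $(\theta,\beta,\nu)=(0.6,0.55,3)$ the exponent rises from $0.15$ to $0.225$. This is the information limit $(1-\beta)/2$, so the computational gap disappears there.

The gain comes from useful features that reveal themselves through one entry near the edge of the support. Even a vanishing fraction of such features can start the clustering.

## 4 Discussions

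The three terms in $\Lambda$ have distinct meanings. The term $s\delta$ decides whether one could cluster with the feature types known. The term $n\delta^2$ decides whether two useful features can recognize each other. The term $\Gamma$ decides whether PCA succeeds after each feature is weighted by its posterior probability of being useful. Theorem 3.3 says that, at the level of exponents, low feature degree offers no further route.

Several questions remain open. Method B uses the three distributions, and we do not know how far it can adapt to unknown ones. Our bounds on $\Gamma$ leave a gap between $p^{-c}$ and $\log^8p$. The lower bound is evidence of hardness in the usual low-degree sense: it covers statistics such as the entries of $\mathcal M\mathbf 1$, but not arbitrary post-processing of them. Finally, we have treated two classes and conditionally independent features, and have made no attempt to optimize constants.

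## Supplementary material

We write $e_m$ for the $m$-th elementary symmetric polynomial. Multiplying a likelihood ratio by $\lambda$ changes a posterior probability $w$ into $w^*=w\lambda/(1-w+w\lambda)$, so
$$w\min(1,\lambda)\le w^*\le w\max(1,\lambda). \tag{S.1}$$

### A Proof of Lemma 3.1

(a) Assume $b=m'-m\ge1$. Among entries $3,\dots,m'$, choose $K\ge n^{1/3}$ disjoint blocks of length $b$, one of which is the last $b$ entries. Let $\lambda$ denote the product of $\ell$ over a block.

Suppose first that $\bar P^{b}(\lambda\le2)\ge1/2$. By Hoeffding's inequality, at least $K/4$ blocks have $\lambda\le2$, except with probability $e^{-K/8}$. Symmetry between blocks and (S.1) give
$$\bar{\mathbb E}[w_{m'}g_1^2g_2^2]\le4\bar{\mathbb E}[w_{m'}g_1^2g_2^2\,1\{\lambda_{\rm last}\le2\}]+e^{-K/8}\le8\bar{\mathbb E}[w_mg_1^2g_2^2]+e^{-K/8}.$$

Otherwise $\bar P^b(\lambda>2)>1/2$, while $P_0^b(\lambda>2)\le\bar P^b(\lambda>2)/2$. The two block laws are then at total variation distance at least $1/4$, so their Hellinger affinity satisfies $\bar{\mathbb E}\lambda^{-1/2}\le(15/16)^{1/2}$. Since $1-w_m\le(\epsilon\prod_{i\le m}\ell(z_i))^{-1/2}$,
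$$\Gamma_{m'}-\Gamma_m\le ns\,\bar{\mathbb E}(1-w_m)\le ns\,\epsilon^{-1/2}(15/16)^{(K-1)/2}.$$
In both cases the additive error is below $p^{-1}$ for large $p$.

(b) For real $t$, Cauchy–Schwarz and $\bar P\max(1,\ell^{-1})\le2$ give
$$t^2=\{\bar P(t-g)\}^2\le2\bar P[(t-g)^2\min(1,\ell)].$$
Apply this with $t=g_1$, integrating over $z_2$, and with $t=g_3$, integrating over $z_4$. Multiply by $w_{n-2}$ evaluated on the entries other than $z_2,z_4$, and use (S.1). ∎

### B Proof of Theorem 3.1

#### B.1 Part (a)

Reveal $\sigma$ and all labels except $Y_2$. The two possible laws of row 2 have affinity $(\bar P\sqrt{1-g^2})^{|S|}\ge(1-\delta)^{|S|}$. Bounding total variation by affinity and using Jensen's inequality,
$$\mathbb E\big|\mathbb E[Y_1Y_2\mid X]\big|\le\kappa:=\{1-(1-\delta)^{2s}\}^{1/2}.$$
Hence $\mathrm{Corr}_D^2\le\kappa$. The same bound holds for each pair of subjects, so $\mathbb E(\hat Y'Y/n)^2\le\kappa+1/n$ for every $\hat Y$. The claims follow from $\mathrm{Hamm}=(1-\mathbb E|\hat Y'Y|/n)/2$. ∎

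#### B.2 A bound for multi-affine polynomials

The next lemma adapts the cumulant argument of Schramm and Wein [16].

**Lemma B.1.** Let $y$ be a finitely supported random variable and $x=x(y)\in[-1,1]$. Given $y$, let $\Xi_j$ be finitely many independent random vectors with means $\mu_j(y)$ and covariances $\succeq I/2$. Put $\mu_J=\bigotimes_{j\in J}\mu_j$ and
$$a_m^2=\sum_{|J|=m}\|\mathbb E\mu_J\|^2,\qquad b_m^2=\sum_{|J|=m}\|\mathbb E\,x\mu_J\|^2 .$$
If $\sum_{m=1}^D(2D)^{m/2}a_m\le1/2$, then every $F=\sum_{|J|\le D}\langle F_J,\bigotimes_{j\in J}\Xi_j\rangle$ satisfies
$$|\mathbb E\,xF|\le2(\mathbb EF^2)^{1/2}\sum_{m=0}^D2^{m/2}b_m .$$

*Proof.* Let $\partial_I=\sum_{J\supseteq I}\langle F_J,\mu_{J\setminus I}\rangle$, where only the indices in $J\setminus I$ are contracted. Then $F=\sum_I\langle\partial_I,\bigotimes_{j\in I}(\Xi_j-\mu_j)\rangle$, and these terms are orthogonal given $y$. The covariance bound and Jensen's inequality give
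$$\mathbb EF^2\ge\sum_I2^{-|I|}\|\mathbb E\partial_I\|^2 .$$

Define tensors $\kappa_J$ recursively by $\mathbb E\,x\mu_J=\sum_{I\subseteq J}\kappa_I\otimes\mathbb E\mu_{J\setminus I}$. Substitution gives $\mathbb E\,xF=\sum_I\langle\kappa_I,\mathbb E\partial_I\rangle$. Put $k_m^2=\sum_{|J|=m}\|\kappa_J\|^2$ and $K=\sum_{m\le D}2^{m/2}k_m$. By Cauchy–Schwarz, $|\mathbb E\,xF|\le K(\mathbb EF^2)^{1/2}$.

Applying Minkowski's inequality and Cauchy–Schwarz to the recursion yields
$$k_m\le b_m+\sum_{l=1}^m\binom ml^{1/2}k_{m-l}a_l .$$
Since $\binom ml\le D^l$, summation gives $K\le\sum_m2^{m/2}b_m+K/2$. ∎

#### B.3 Part (b)

We reveal side information in stages. It suffices to show that the largest conditional correlation tends to zero in probability. Indeed, that correlation is at most one, and its second moment bounds $\mathrm{Corr}_D^2$.

**Step 1: pairing the subjects.** Choose uniformly a maximum matching between the two classes. It leaves $R$ subjects of the larger class unmatched. Give each of these a fictitious partner with the opposite label, whose row is generated from (2.1) with the same $\sigma$. In this subsection, $N=(n+R)/2$ denotes the resulting number of pairs.

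Order each pair by index, with fictitious subjects last, and let $y_k$ be the label of the first member of pair $k$. Reveal the pairs, and reveal $y_k$ for the $R$ completed pairs. The other $y_k$ are then independent uniform signs, because changing them does not change the class sizes.

With probability $1-o(1)$, we have $R\le\sqrt{nL}$ and subjects 1 and 2 lie in two distinct pairs whose signs are not revealed. Condition on such a pairing. The target $x=Y_1Y_2$ is then a product of two unrevealed coordinates of $y$.

**Step 2: reduction to binary observations.** Let $\xi_{kj}$ be independent uniform signs. Form $A_j$ from the enlarged column $j$ by swapping the entries of pair $k$ whenever $\xi_{kj}=-1$. The column can be recovered from $(A_j,\xi_j)$.

Let $g_k,g_k'$ be the values of $g$ on pair $k$ of $A_j$, and put
$$U=\prod_k(1-g_kg_k'),\qquad h_k=\frac{g_k-g_k'}{1-g_kg_k'}\in[-1,1].$$
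Given $y$ and $\sigma_j=\pm1$, the density of $(A_j,\xi_j)$ with respect to $\bar P^{2N}$ times the uniform law is
$$U\prod_k(1+\sigma_jy_kh_k\xi_{kj}).$$
Given $\sigma_j=0$, we have $A_j\sim P_0^{2N}$, and $\xi_j$ is independent and uniform.

Thus the $A_j$ are independent of $y$, and we reveal them. Given them, the $\sigma_j$ are independent and equal each of $\pm1$ with probability $\omega_j/2$, where
$$\omega_j=\frac{w_{2N}U}{1-w_{2N}+w_{2N}U}.$$

**Step 3: the size of the weights.** We use two estimates. Considering the two signs of $gg'$ separately gives
$$\frac{(g-g')^2}{1-gg'}\le2(g^2+g'^2). \tag{B.1}$$
Also, $\bar{\mathbb E}g_kg_k'=0$ and $|\bar{\mathbb E}(g_kg_k')^i|\le\delta^2$ for $i\ge2$. So for each fixed positive integer $i$,
$$\bar{\mathbb E}U^i\le\exp(2^iN\delta^2)=p^{o(1)}. \tag{B.2}$$
The same bound holds for the product $U_*$ that omits the first two pairs.

Call $A_j$ *typical* if $U\le p^{c/8}$ and $\sum_kh_k^2\le B$. For a useful feature, the $h_k^2$ are independent and have mean at most $4\delta$, by (B.1). Chernoff's bound and (B.2) with large $i$ show that such a feature is atypical with probability $O(p^{-3})$. Reveal $\sigma_j$ for all atypical features. With probability $1-o(1)$ these are all zero. We work on that event and reset $\omega_j=0$ for the atypical features.

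Define $u_j\ge0$ and $G$ by
$$u_j^2=e_2(h_1^2,\dots,h_N^2)\Big/\binom N2,\qquad G=N\sum_j\omega_j^2u_j^2 .$$
Maclaurin's inequality gives $u_j\le\bar u:=B/N$ for typical features. The hypotheses of the theorem give
$$DN\bar u^2\le C(Dn\delta^2+DL^2/n)=o(L). \tag{B.3}$$

By exchangeability of the pairs and Bayes' formula,
$$\mathbb EG=Ns\,\bar{\mathbb E}[U\omega\,h_1^2h_2^2\,1\{\text{typical}\}].$$
On typical columns, (S.1) gives $\omega\le p^{c/8}w_{2N}$. By (B.1), $Uh_1^2h_2^2\le4U_*(g_1^2+g_1'^2)(g_2^2+g_2'^2)$. The event $U_*>p^{c/8}$ contributes at most $p^{-1}$, by (B.2) with large $i$. Lemma 3.1(a) therefore gives
$$\mathbb EG\le16p^{c/4}\Gamma_{2N}+p^{-1}\le Cp^{c/4}(\Gamma+p^{-1}).$$
Hence, with probability $1-o(1)$,
$$DG\le p^{-c/2}. \tag{B.4}$$

**Step 4: conditioning on the recognizable features.** Let $\Xi_j=(\prod_{k\in K}\xi_{kj})_{K\ne\emptyset}$. Its coordinates are orthonormal under the uniform law. Its conditional mean $\mu_j(y)$ has coordinate $\omega_j\prod_{k\in K}y_kh_{kj}$ for even $|K|$, and $0$ for odd $|K|$. The conditional density of $\xi_j$ is
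$$1+\langle\mu_j(y),\Xi_j\rangle\ge1-\omega_j .$$

Reveal $\xi_j$ for all $j\in\mathcal V=\{j:\omega_j>1/2\}$. For $j\notin\mathcal V$ the density is at least $1/2$, so the conditional covariance of $\Xi_j$ is $\succeq I/2$. Given everything revealed, a function of feature degree $D$ has the form required by Lemma B.1. We apply that lemma to the features outside $\mathcal V$, with the posterior law of $y$.

Let $\mathcal L_y=\prod_{j\in\mathcal V}(1+\langle\mu_j(y),\Xi_j\rangle)$, and let $\mathcal L$ be its prior mean over $y$. Take independent prior draws $y,y'$, and write $x'=x(y')$ and $\chi_j=\langle\mu_j(y),\mu_j(y')\rangle$. Averaging over $\xi_{\mathcal V}$ and changing to the uniform law gives
$$(\mathbb Eb_m)^2\le\mathbb E_{\rm unif}[\mathcal L^2b_m^2]=\mathbb E_{y,y'}\Big[xx'\prod_{j\in\mathcal V}(1+\chi_j)\sum_{J\subseteq\mathcal V^c,\,|J|=m}\ \prod_{j\in J}\chi_j\Big]. \tag{B.5}$$
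The same holds for $a_m$, with $xx'$ removed.

Now condition on each $A_j$ only up to a permutation of its $N$ pairs. This fixes $\omega_j,u_j,\mathcal V$ and $G$, and the remaining permutations are independent and uniform. No feature occurs twice in any product in (B.5). So averaging over the permutations, with Jensen's inequality on the left, replaces each $\chi_j$ by
$$\bar\chi_j=\omega_j^2\sum_{i\ge2,\ i\text{ even}}e_i(z)\,e_i(h_{1j}^2,\dots,h_{Nj}^2)\Big/\binom Ni,\qquad z_k=y_ky_k' .$$

**Step 5: bounding the moments.** Let $Z=\sum_kz_k$ and $V=(Z^2+N)/(2N)$. We have $\prod_k(1+tz_k)=(1\pm t)^{|Z|}(1-t^2)^{(N-|Z|)/2}$. The coefficients of this polynomial are bounded in absolute value by those of $\exp(|Z|t+Nt^2/2)$. Maclaurin's inequality then gives
$$|\bar\chi_j|\le\omega_j^2(\psi_j-1),\qquad \psi_j:=\cosh(u_jZ)\,e^{Nu_j^2/2}\le e^{Nu_j^2V}.$$
Since $4\omega_j^2>1$ on $\mathcal V$, and since $\psi-1\le\psi\log\psi$,
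$$\prod_{j\in\mathcal V}(1+|\bar\chi_j|)\le e^{4GV},\qquad \sum_j|\bar\chi_j|\le GV\,e^{\bar u|Z|+N\bar u^2/2}.$$
Using $V^m/m!\le L^me^{V/L}$, both $(\mathbb Ea_m)^2$ and $(\mathbb Eb_m)^2$ are at most
$$(GL)^m\,\mathbb E\exp\{(4G+1/L)V+m\bar u|Z|+mN\bar u^2/2\}. \tag{B.6}$$

Write $Z=R+Z_0$, where $Z_0$ is a sum of $N-R$ uniform signs. Then $\mathbb Ee^{Z_0^2/(4N)}\le\sqrt2$, and
$$V\le3L+Z_0^2/N,\qquad m\bar u|Z|\le m\bar uR+2m^2N\bar u^2+Z_0^2/(8N).$$
By (B.3), $\bar uR\le(2N\bar u^2L)^{1/2}=o(L)$. Together with (B.3) and (B.4), these bounds show that (B.6) is at most $C(Gp^{o(1)})^m$, uniformly in $1\le m\le D$. Consequently,
$$\mathbb E\sum_{m=1}^D(2D)^{m/2}(a_m+b_m)\le C\sum_{m\ge1}(DGp^{o(1)})^{m/2}\to0 .$$

For $m=0$, the prior mean of $xx'$ is zero, so $(\mathbb Eb_0)^2\le\mathbb Ee^{4GV}-1\to0$. Lemma B.1 now shows that the conditional correlation tends to zero in probability. ∎

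### C Proofs of Theorems 3.2 and 3.3

Sections C.1, C.2 and C.4 use only the following properties of $(g,\delta)$, for some number $\Delta$:
$$|g|\le1,\qquad P_\pm g=\pm\Delta,\qquad P_\pm g^2\le2\delta,\qquad \Delta\ge\delta,\qquad s\Delta^2/\delta\to\infty. \tag{C.1}$$
For the choice in Section 2.1, they hold with $\Delta=\delta$. Note that $\mathbb E[d_{kj}\mid Y,\sigma]=2\Delta\sigma_j\eta_k$. Write $Q(v)=(\eta'v)^2/\|v\|^2$.

#### C.1 The selection procedure

**Lemma C.1.** Fix $q$. Suppose that, with probability $1-o(1)$, the list contains a vector with $Q(v)\ge2500L/\delta$. Then the procedure of Section 2.2 has $\mathrm{Hamm}\to0$. With probability $1-o(1)$, it recovers $(\sigma_j)_{j\in I_3}$ up to a common sign.

*Proof.* Condition on $Y$, $\sigma$ and the features in $I_1$. Put $\lambda(v)=2\Delta\eta'\tilde v/\sqrt{\delta L}$. Call $j\notin I_1$ *bad* for $v$ if $|t_j(v)-\sigma_j\lambda(v)|>24$. We claim that this has probability at most $p^{-3}$.

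If $\sigma_j=0$, the $d_{kj}$ are independent and symmetric. Hoeffding's inequality, conditional on their absolute values, gives the bound $2e^{-24^2L/128}$.

If $\sigma_j\ne0$, then $\mathbb Ed_{kj}^2\le8\delta$ and $\tilde v_k^2d_{kj}^2\le4\delta/L$. By Chernoff's bound, the indicator in $t_j$ vanishes with probability at most $p^{-12}$. Bernstein's inequality, with variance $8\delta$ and increments bounded by $4\sqrt{\delta/L}$, bounds the probability of a deviation above $24\sqrt{\delta L}$ by $2p^{-7}$. This proves the claim.

The features are conditionally independent. So the probability that some listed vector has at least $q$ bad features in $I_2$ is at most $(2p)^qp^{-2q}\to0$. Also, $I_2$ contains at least $2q$ useful features with probability $1-o(1)$. On these events, the $q$-th largest $|t_j(v)|$ is within $24$ of $|\lambda(v)|$ for every listed $v$.

Trimming a unit vector changes its inner product with $\eta$ by at most $\sqrt{L/\delta}$. The assumed vector therefore has $|\lambda(v)|\ge98$, and so $|\lambda(\hat v)|\ge50$.

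With probability $1-O(p^{-2})$, no feature in $I_3$ is bad for $\hat v$. Then $\hat\sigma_j=\operatorname{sgn}(\lambda(\hat v))\sigma_j$ on $I_3$. Finally, by Chebyshev's inequality, the sign of $\sum_{j\in I_3}\sigma_jg(X_{ij})$ differs from $Y_i$ with probability at most $C\delta/(s\Delta^2)+o(1)\to0$. ∎

#### C.2 Part (a)

Fix $q$, suppose $N\delta\to\infty$, and let $v=\sum\sigma_jd_j$, summed over $q$ useful features chosen on the basis of $\sigma$. Given $\sigma$, the pairs $(\eta_k,v_k)$ are i.i.d., with
$$|v_k|\le2q,\qquad \mathbb E\eta_kv_k=q\Delta,\qquad \mathbb Ev_k^2\le4q\delta+2q^2\Delta^2 .$$
By Chebyshev's inequality, with probability $1-o(1)$ we have $\eta'v\ge Nq\Delta/2$ and $\|v\|^2\le2N(4q\delta+2q^2\Delta^2)$. Hence
$$Q(v)\ge N\min(1,q\delta)/48. \tag{C.2}$$

If $n\delta^2\ge rL$, then $N\delta/L\to\infty$. For $q=\lceil C/r\rceil$ with $C$ large, (C.2) exceeds $2500L/\delta$. With probability $1-o(1)$, $I_1$ contains $q$ useful features, so $v$ is in the list. Apply Lemma C.1 to each of the three rotations. ∎

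#### C.3 Part (b)

By part (a), we may assume $n\delta^2\le L$. Then $B^2/N=O(L)$ and $BL/n\to0$. We drop the feature index and write $T=\phi\,\mathcal H(dd')$. Put
$$a_0=\epsilon\,\bar{\mathbb E}[\phi\,d_1^2d_2^2].$$
By the Chernoff and Bernstein inequalities, the truncation in $\phi$ removes $\bar P^n$-probability at most $p^{-3}$. Lemma 3.1 then gives
$$npa_0\ge\Gamma/32-o(1)\ge cL^8. \tag{C.3}$$

**Step 1: the conditional mean.** The weight $\phi$ is symmetric in the subjects. Permuting subjects within classes shows that $\mathbb E[T\mid Y]=a\,\mathcal H(\eta\eta')$, where $a$ depends only on the class sizes. We claim that $a\ge a_0/2$ with probability $1-o(1)$.

For a useful feature, a mixed pair has density $1-gg'+\sigma\eta_kd_k$ with respect to $\bar P^2$. Only the last term survives integration against $\phi d_k$. A useless feature contributes zero. So when $\eta_1\eta_2\ne0$, $a$ equals
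$$\tilde a=\epsilon\,\bar{\mathbb E}\Big[\phi\,d_1^2d_2^2\cdot\frac12\sum_{\sigma=\pm1}\prod_{i\ge5}(1+\sigma Y_ig_i)\Big].$$
This has mean $a_0$. Parseval's identity in $Y_5,\dots,Y_n$ and symmetry give
$$\operatorname{Var}\tilde a\le a_0^2\sum_{m\ge2}\ \sup_{\phi>0}\ e_m(g_5,\dots,g_n)^2\Big/\binom{n-4}m .$$

Where $\phi>0$, we have $|\sum_{i\ge5}g_i|\le2\sqrt{BL}$. Thus, for complex $t$,
$$\Big|\prod_{i\ge5}(1+tg_i)\Big|\le\exp(2|t|\sqrt{BL}+|t|^2B/2).$$
Cauchy's estimate on the circle $|t|^2=m/(BL)$ gives $e_m^2\le(e^5BL/m)^m$. Therefore $\operatorname{Var}\tilde a\le a_0^2\sum_{m\ge2}(CBL/n)^m=o(a_0^2)$.

It follows that $P(a<a_0/2,\ \eta_1\eta_2\ne0)\to0$. Given class sizes in $[n/3,2n/3]$, the event $\eta_1\eta_2\ne0$ has probability bounded below. This proves the claim.

**Step 2: second moments.** First average over $Y$. Since $\phi\le w_n$, Bayes' formula gives $\mathbb E[\phi^2d_k^2d_l^2]\le a_0$ for $k\ne l$.

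Expand $\|T\eta\|^2$ and $(\eta'T\eta)^2$ into monomials. Useless features contribute nothing to a monomial with an unsquared factor $\eta_kd_k$. For a useful feature, we average the density of pair $k$ over its two labels. This replaces a factor $\eta_kd_k$ by $\sigma d_k^2/2$, and a factor $\eta_k^2$ by $(1-gg')/2\in[0,1]$. Since $\sum_kd_k^2\le2B$ where $\phi>0$, we obtain
$$\mathbb E\|T\|_F^2\le N^2a_0,\qquad \mathbb E\|T\eta\|^2\le CN^2Ba_0,\qquad \mathbb E(\eta'T\eta)^2\le CN^2B^2a_0 .$$

With probability $1-o(1)$, $Y$ has the following properties, and we now fix such a $Y$.

- The three bounds hold conditionally on $Y$, with an extra factor $L$ (Markov's inequality).
- We have $a\ge a_0/2$.
- Each of the three kinds of pair ($++$, $--$, mixed) occurs at least $N/5$ times.

Let $u=\eta/\|\eta\|$, and let $\Sigma$ be either $\mathbb E[T^2\mid Y]$ or $\mathbb E[Tuu'T\mid Y]$. This matrix is invariant under sign changes of unmixed coordinates. It is also invariant under permutations within each kind, once mixed coordinates are oriented by $\eta$. So $u$ is an eigenvector, and the eigenvalues on $u^\perp$ each have multiplicity at least $N/5-1$. Hence
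$$v'\Sigma v\le C\|v\|^2\operatorname{tr}(\Sigma)/N+(u'\Sigma u)(u'v)^2 .$$
Writing $\mathcal N(v)=\|v\|^2+B(u'v)^2$, we conclude that
$$\mathbb E[\|Tv\|^2\mid Y]\le CLNa_0\,\mathcal N(v),\qquad \mathbb E[(u'Tv)^2\mid Y]\le CLBa_0\,\mathcal N(v). \tag{C.4}$$

**Step 3: the iteration.** A batch has $m\asymp p/L$ columns, which are i.i.d. given $Y$. By (C.3), $mNa_0\ge cL^7$. For $v$ independent of batch $t$ given $Y$, write
$$\frac{M_tv}{ma\|\eta\|^2}=(u'v)u+\zeta .$$
Removing the diagonal contributes a bias of squared norm at most $25\|v\|^2/N^2$. So (C.4) gives, conditionally on $Y$ and $v$,
$$\mathbb E\|\zeta\|^2\le CL^{-6}\mathcal N(v),\qquad \mathbb E(u'\zeta)^2\le CL^{-6}(B/N)\mathcal N(v).$$
With probability $1-O(L^{-2})$, the same inequalities hold for $\zeta$ itself, with $CL^{-6}$ replaced by $L^{-4}$.

Let $\rho(v)=\|v\|^2/(u'v)^2-1$, and suppose
$$\rho(v)\le200L^3N/B. \tag{C.5}$$
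Since $B^2/N=O(L)$, we get $|u'\zeta|\le|u'v|/2$, and hence
$$\rho(M_tv)\le4L^{-4}(1+\rho(v)+B).$$
In particular, (C.5) is preserved. A union bound over the $\lceil L\rceil$ steps shows that any start $v_0$ satisfying (C.5) and independent of these batches given $Y$ has
$$\rho(\mathcal Mv_0)\le CL^{-4}B \tag{C.6}$$
with probability $1-o(1)$.

**Step 4: conclusion.** Suppose $n\delta>L^2$, so that $B\le200n\delta$. With probability $1-o(1)$, batch $0$ contains a useful feature. Let $v_0=d_j$ for the first one. By (C.2) with $q=1$, $\rho(v_0)\le48/\delta$, so (C.5) holds. Then (C.6) gives
$$Q(\mathcal Mv_0)\ge c\min(N,L^4/\delta)\ge cL^2/\delta,$$
and Lemma C.1 applies.

Suppose instead that $n\delta\le L^2$, so that $B\le200L^2$. With probability $1-o(1)$, $(\sum_k\eta_k)^2\ge N/L$. Then $\rho(\mathbf 1)\le NL$, and (C.5) holds. By (C.6), $v=\mathcal M\mathbf 1$ has $\rho(v)\to0$ in probability. Since $\|\eta\|^2/N\to1/2$, the vector $\sqrt{N/2}\,v/\|v\|$ is within $o_P(\sqrt N)$ of $\pm\eta$.

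The rule $v_k^2>\|v\|^2/(2N)$ therefore identifies the mixed pairs with a vanishing expected fraction of errors. The pairs are exchangeable, so $P(\hat Y_2\ne Y_1Y_2)\to0$. By symmetry, every $\hat Y_i$ with $i\ge2$ has this same error probability. ∎

#### C.4 Part (c)

Condition on $Y$ and on a $\sigma$ with $|S|\sim s$. Write $W=\Delta Y\sigma'+E$, where $E$ has independent centered entries of variance at most $C\delta$. Let $\|M\|_\square=\max_{u,v\in\{\pm1\}^n}u'Mv$, and let $\varepsilon$ be a vector of independent uniform signs.

For any bounded $\mathcal T\subset\mathbb R^p$, symmetrization and the contraction principle for the map $t\mapsto|t|$ [13, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{t\in\mathcal T}\|Et\|_1\le Cn\sqrt\delta\,\sup_{t\in\mathcal T}\|t\|+4\,\mathbb E\sup_{t\in\mathcal T}|\varepsilon'Et| .$$
Taking $\mathcal T$ to be the unit ball gives $\mathbb E\max_{v\in\{\pm1\}^n}\|E'v\|\le C\sqrt{np\delta}$. Next take $\mathcal T=\{\tilde E'v:v\in\{\pm1\}^n\}$, for an independent copy $\tilde E$. This gives
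$$\mathbb E\|E\tilde E'\|_\square\le Cn^{3/2}p^{1/2}\delta+4\,\mathbb E\|\tilde EE'\varepsilon\|_1\le Cn^{3/2}p^{1/2}\delta .$$

The matrix $\mathcal H(EE')$ is four times the average of its $I\times I^c$ blocks over uniform subsets $I$. Each block is distributed as the corresponding block of $E\tilde E'$. So the same bound holds for $\mathcal H(EE')$, up to a constant. Adding the cross terms and the diagonal,
$$\mathbb E\big\|\mathcal H(WW')-|S|\Delta^2YY'\big\|_\square\le C\big(n^{3/2}p^{1/2}\delta+n^2\Delta\sqrt{s\delta}+ns\Delta^2\big)=o(n^2s\Delta^2).$$

Grothendieck's inequality states that $|\langle M,Z\rangle|\le2\|M\|_\square$ for positive semidefinite $Z$ with unit diagonal (see [6]). Comparing the maximizer $\hat Z$ with $YY'$ gives $Y'\hat ZY\ge n^2-o_P(n^2)$. Since $\operatorname{tr}\hat Z=n$, its leading unit eigenvector is $\pm Y/\sqrt n+o_P(1)$ in Euclidean norm. Hence $\mathrm{Hamm}\to0$. ∎

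#### C.5 Proof of Theorem 3.3

We may argue along subsequences. If $\Lambda\ge p^c$, then $s\delta\to\infty$, and either $n\delta^2>L$ or $\Gamma\ge L^8$. Theorem 3.2(a) or (b) applies. If $\Lambda\le p^{-c}$, then either $s\delta\to0$, or both $n\delta^2$ and $\Gamma$ are at most $p^{-c}$. Theorem 3.1(a) or (b) applies. ∎

### D Proofs of the corollaries

We first record two bounds. For large $p$, $w_n\le2\epsilon\prod_i\ell(z_i)$, so
$$\Gamma\le2ns\epsilon\,(\bar P[\ell g^2])^2(\bar P\ell)^{n-2}. \tag{D.1}$$
In the other direction,
$$P_0g^2\le C\delta\quad\Longrightarrow\quad\Gamma\ge c\,ns\epsilon\delta^2. \tag{D.2}$$
To see this, draw $z_1,z_2$ from $g^2\,d\bar P/\delta$ and the other entries from $\bar P$. Then $\prod_i\ell(z_i)^{-1}$ has mean at most $C^2$. Since $w_n$ is a convex decreasing function of this product, Jensen's inequality gives (D.2).

**Proof of Corollary 3.1.** In the Gaussian case, $g(x)=\tanh(\tau x)$. In the Poisson case, $g(x)=\tanh(x\operatorname{artanh}\tau-\lambda\tau)$. In both cases $\delta\asymp\tau^2$ and $P_0g^2\le C\tau^2$.

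The likelihood ratios $R_a=dP_a/dP_0$ satisfy $P_0[R_aR_b]=e^{abt}$, with $t=\tau^2$ and $t=\lambda\tau^2$ respectively. Hence $\bar P\ell=\cosh t$ and $\bar P[\ell g^2]=\sinh t$. By (D.1) and (D.2),
$$c\,ns^2\tau^4/p\le\Gamma\le C(ns^2\tau^4/p)\,e^{Cn\tau^4}.$$
Comparing exponents gives the boundary. If $\beta>1/2$ and $n\tau^4=o(L)$, then $\Gamma\le p^{1-2\beta+o(1)}$. The remaining claims follow from Theorems 3.1 and 3.2, noting that $P_0g=0$ in the Gaussian case. ∎

**Proof of Corollary 3.2.** Let $\mathcal Z=\{x:|x|>1-2\tau\}$. Its probability under $P_0$ and under $\bar P$ is $O(\tau^\nu)$. Off $\mathcal Z$, Taylor's theorem gives
$$|g|\le\frac{C\tau}{1-|x|},\qquad|\ell-1|\le\frac{C\tau^2}{(1-|x|)^2}.$$
Also $|g|\ge c\tau$ on $[1/4,1/2]$. Integration, using $\nu>2$, yields
$$\delta\asymp\tau^2,\qquad P_0g^2+\bar P[\ell g^21_{\mathcal Z^c}]\le C\tau^2,\qquad \bar P[\ell1_{\mathcal Z^c}]\le1+CL\tau^{\min(\nu,4)} .$$

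If $\alpha<\theta/4$, then $n\delta^2$ is polynomially large and $\Gamma$ plays no role. For $\alpha\ge\theta/4$, we claim
$$\Gamma\ge c\,ns\{\epsilon\tau^4+\tau^{\nu+2}+\tau^4\min(1,n\tau^\nu)\}, \tag{D.3}$$
with a matching upper bound when $\alpha>\theta/4$.

The first term in (D.3) comes from (D.2). On $\{|x|>1\}$, which has $\bar P$-probability at least $c\tau^\nu$, we have $g^2=1$ and $\ell=\infty$. One such entry forces $w_n=1$. Placing it first gives the second term, and placing it among entries $3,\dots,n$ gives the third.

For the upper bound, if $n\tau^\nu\ge1$, use $\Gamma\le ns\delta^2$. Otherwise $\alpha>\theta/\min(\nu,4)$, so $(\bar P[\ell1_{\mathcal Z^c}])^n=O(1)$. Now use
$$w_n\le\sum_i1_{\mathcal Z}(z_i)+2\epsilon\prod_i\ell(z_i)1_{\mathcal Z^c}(z_i).$$
This gives $\Gamma\le Cns(\tau^{\nu+2}+n\tau^{\nu+4}+\epsilon\tau^4)$, as claimed. Substituting $\tau=p^{-\alpha}$ into $\Lambda$ gives $\alpha^*_\nu$. ∎
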